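# Group-Robust Reinforcement Learning at Additive Cost in the Number of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that must perform well in each of $K$ source environments is usually obtained by learning every source, which multiplies the data requirement by $K$. We show that the dependence on $K$ becomes additive when the learner chooses which source to sample, with no assumption that the sources are similar. Suppose that about $D/\varepsilon^2$ episodes of a source, collected without reference to a target policy, suffice to evaluate any one policy in a class $\Pi$ to accuracy $\varepsilon$. Then $\widetilde O((D\log|\Pi|+KH^2)/\varepsilon^2)$ episodes of horizon $H$ suffice to match the exact worst-source optimum over $\Pi$, and this is optimal up to logarithms. For $d$-dimensional linear MDPs, $D=\widetilde O(d^3H^4)$ without any coverage condition. For the group-linear model of Xu et al. (2026), we also give a polynomial-time algorithm with additive cost that attains the $d$-rectangular optimal value in every source. It needs an identifiability condition, which cannot be removed if local pseudorandom generators exist. Finally, the cost is necessarily multiplicative if the source sample sizes are fixed in advance, if the output must be deterministic, or if performance is required on the whole rectangular uncertainty set.

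## 1 Introduction

Networks of hospitals collect longitudinal records in the hope of finding one treatment policy that can be used at every site. Treatment effects and disease dynamics differ between sites, so a natural requirement is that the policy perform well at the site where it does worst. Xu et al. (2026) study this problem for $K$ linear Markov decision processes (MDPs) with a common feature map. They enlarge the set of sources to a $d$-rectangular uncertainty set, whose robust value bounds the return in every source from below. Their guarantee at accuracy $\varepsilon$ calls for $\widetilde O(d^4H^4/\varepsilon^2)$ trajectories from *each* source, and their pooled version helps only when sources are close. Joining the network therefore does not reduce the data that a hospital must supply.

We ask whether dissimilar sources can share the cost of learning. There are two obstacles. First, the transition mechanisms are unrelated, so data from one source do not estimate the model of another. Second, one episode says little about policies other than the one that generated it. Methods from supervised learning reweight the sources over about $\varepsilon^{-2}$ rounds and use each sample to evaluate all hypotheses. Replacing that sample by an $\varepsilon$-accurate study of a source would cost order $\varepsilon^{-4}$ episodes.

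We show that the cost can nevertheless be shared, at the optimal rate in $\varepsilon$. The part that depends on the dimension is paid once for the whole network. Each source adds $\widetilde O(H^2/\varepsilon^2)$ episodes, which is the cost of estimating a single mean return.

| Goal | Total episodes | Result |
|---|---|---|
| Exact worst-source optimum over $\Pi$, general sources | $\widetilde\Theta\big((D\log\lvert\Pi\rvert+KH^2)/\varepsilon^2\big)$ | Theorems 2, 6 |
| The same, linear MDPs | $\widetilde O\big((d^3H^4\log\lvert\Pi\rvert+KH^2)/\varepsilon^2\big)$ | Corollary 3 |
| Rectangular optimum in every source, polynomial time | $\widetilde O\big((\kappa^2d^5H^7+KH^2)/\varepsilon^2\big)$ | Theorem 4 |
| Fixed sample sizes, deterministic output, or small robust suboptimality | $\Omega(KdH^2/\varepsilon^2)$ | Theorem 6 |

Here $\kappa$ is an identifiability constant that equals one for one-hot features.

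The method maintains candidates, each claiming that some policy earns at least some value in all sources. It tries to refute them with tests of random size, most of which are very small. Sources on which past claims fell short are tested more often. Surviving claims are then nearly correct on the sources emphasized so far. This limits how much the emphasis can shift, which in turn keeps old tests relevant. Closing this loop gives the additive bound.

### 1.1 Related Work

Additive sample complexity is a central result of multi-distribution *supervised* learning (Blum et al., 2017; Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). Those results use samples that reveal the loss of every hypothesis. Applying them to MDPs through importance weights introduces a factor exponential in $H$.

In reinforcement learning, Steimle et al. (2021) study planning with several known models. Chen and Zhang (2026) study many reward functions under one shared transition kernel. Corrado et al. (2026) sample tasks adaptively and prove a convergence rate for the worst-task return gap. The closest guarantees concern an unobserved opponent who changes the transitions. For finite state spaces, Tian et al. (2021) obtain sublinear regret against the minimax value, and Appel and Kosoy (2025) and Liu et al. (2026) obtain square-root regret. Pairing such a learner with a bandit algorithm over sources would give an additive bound, but one that depends on the number of states and covers only a rectangular benchmark. To our knowledge, ours are the first additive bounds for heterogeneous linear MDPs, and the first for the exact worst-source objective with polynomial dependence on $H$.

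Several ingredients have precedents. We use multiplicative weights (Freund and Schapire, 1999), and we sample constraints by weight in the spirit of Clarkson (1995). Mixing many coarse tests with a few fine ones goes back to Levin (1987). The sum over sources of their peak weights also governs the analysis of Zhang et al. (2024), who bound it by a different argument. Our Cauchy–Schwarz step is the coverability argument of Xie et al. (2023), applied to sources instead of states. The exploration subroutine follows Jin et al. (2020), Wang et al. (2020) and Kaufmann et al. (2021). Our statistical lower bounds use instances of maximin action identification (Garivier et al., 2016).

Section 2 describes the setting and the algorithm. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Model and Method

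### 2.1 Multi-Source Linear MDP and On-Demand Data

Write $[n]=\{1,\dots,n\}$ and $\|u\|_M=(u^\top Mu)^{1/2}$, and let $e_i$ be the $i$th basis vector. Throughout, $\varepsilon\in(0,1]$ is the accuracy and $\xi\in(0,1)$ is the failure probability. The notation $\widetilde O$ hides powers of logarithms of $1/\varepsilon$, $1/\xi$ and the problem parameters, where a policy class enters only through the parameter $\log|\Pi|$.

There are $K$ episodic environments with common state and action spaces, horizon $H$, initial state $s_1$, and rewards in $[0,1]$. Let $\mathbb E_k^\pi$ denote expectation under policy $\pi$ in source $k$, and let $J_k(\pi)\in[0,H]$ be the expected return. Data are collected *on demand*: the learner repeatedly selects a source and a policy and observes a fresh episode. Theorems 1 and 2 need no further structure.

The other upper bounds concern the model of Xu et al. (2026). The state space is measurable and the action space is compact metric. A known measurable map $\phi(s,a)$, continuous in $a$, takes values in the probability simplex of $\mathbb R^d$. The transitions and mean rewards are
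$$P_h^k(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\mu_{h,i}^k,\qquad r_h^k(s,a)=\phi(s,a)^\top\theta_h^k, \tag{1}$$
with unknown probability measures $\mu_{h,i}^k$ and unknown $\theta_h^k\in[0,1]^d$. Put $\nu_{h,i}^k(V)=\theta_{h,i}^k+\int V\,d\mu_{h,i}^k$, so that $r_h^k+P_h^kV=\phi^\top\nu_h^k(V)$. For $w\in\mathbb R^d$ let $V_w(s)=\max_a\phi(s,a)^\top w$. Greedy policies use a fixed measurable maximizer.

### 2.2 Learning Objectives

The learner returns a mixture $\widehat\pi$, which draws one policy at the start of an episode and follows it. For a finite policy class $\Pi$ with $|\Pi|\ge2$, the exact group-robust objective is
$$\min_{k}J_k(\widehat\pi)\ \ge\ \mathrm{OPT}(\Pi)-\varepsilon,\qquad \mathrm{OPT}(\Pi)=\max_{\pi\in\Pi}\min_kJ_k(\pi). \tag{A}$$

Under (1) there is also a tractable benchmark. Xu et al. (2026) let an adversary mix the sources separately for each stage and feature coordinate. They show that the optimal robust value is $v^\star=V_{w_1^\star}(s_1)$, where
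$$w_{H+1}^\star=0,\qquad w_{h,i}^\star=\min_k\nu_{h,i}^k\big(V_{w_{h+1}^\star}\big). \tag{2}$$
Our second objective is to earn this value in every source:
$$\min_kJ_k(\widehat\pi)\ \ge\ v^\star-\varepsilon. \tag{B}$$
Their criterion $\mathrm{SubOpt}(\widehat\pi;s_1)\le\varepsilon$ asks for return at least $v^\star-\varepsilon$ in every such mixed model. It implies (B), which is the guarantee it provides for the actual sources.

### 2.3 Algorithm

Let $\mathcal F$ be a finite set of *candidates*. Each $f\in\mathcal F$ specifies a policy $\pi_f$ and a claimed value $v_f\in[0,H]$.

**Definition 1 (Test).** A test of size $n$ on source $k$ uses at most $n$ fresh episodes of that source, independently of all other data, and rejects a subset of $\mathcal F$. It has *resolution* $G$ if each fixed $f$ with
$$v_f-J_k(\pi_f)\ge G/\sqrt n$$
is rejected with probability at least $1/2$.

We always take $G\ge H$ and arrange that some candidate is never rejected. Set
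$$\ell_1=\log\frac{8K}{\xi},\qquad T=\Big\lceil\frac{4H^2\ell_1\log^2(2K)}{\varepsilon^2}\Big\rceil,\qquad \eta=\frac1{2H\sqrt{T\ell_1}},\qquad \varepsilon_0=\frac1{8\eta T},$$
$$\ell_2=\log\frac{4|\mathcal F|}{\xi},\qquad \ell_3=\log(eKT),\qquad L=\Big\lceil\log_2\frac{G^2}{\varepsilon_0^2}\Big\rceil,$$
$$m=512\,\eta^2TG^2\ell_2\ell_3,\qquad N_0=8(L+1)mT.$$

**Algorithm 1 (Group-Robust Refutation).** Start with $q_1(k)=1/K$. For $t=1,\dots,T$:

1. **Test.** Independently for each $k\in[K]$ and $j\in\{0,\dots,L\}$, run a Poisson number of tests of size $2^j$ on source $k$, with mean $m\,q_t(k)\,2^{-j}$.
2. **Select.** Choose a candidate $f_t$ that no test has rejected so far.
3. **Validate.** Run $\pi_{f_t}$ once in each source $k$, observe the return $Y_{t,k}$, and set
$$q_{t+1}(k)=q_t(k)\exp\{\eta(v_{f_t}-Y_{t,k})\}.$$

Return the uniform mixture $\widehat\pi$ of $\pi_{f_1},\dots,\pi_{f_T}$. If the total size of the tests is about to exceed $N_0$, abort and return any policy.

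The weights $q_t$ are not normalized. The analysis shows that their sum stays bounded.

## 3 Theory

We first show that Algorithm 1 delivers, in every source, the values it claims. We then construct tests and selection rules under which the claims are nearly optimal.

### 3.1 From Refutation to Worst-Source Performance

**Theorem 1 (Surviving claims hold in every source).** Suppose the tests of sizes $1,2,4,\dots,2^L$ have resolution $G$. For any selection rule, with probability at least $1-3\xi/4$, Algorithm 1 does not abort and
$$\min_kJ_k(\widehat\pi)\ \ge\ \frac1T\sum_{t=1}^Tv_{f_t}-\varepsilon .$$
It uses at most $N_0+KT=\widetilde O\big((G^2\log(2|\mathcal F|)+KH^2)/\varepsilon^2\big)$ episodes.

A shortfall $g$ is detected by a test of size about $G^2/g^2$, and such tests occur at a rate proportional to $g^2$. Every survivor therefore has a small *squared* shortfall under the accumulated weights. This one-sided least-squares property is what produces the rate $\varepsilon^{-2}$.

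### 3.2 The Exact Worst-Source Objective

**Definition 2 (Evaluability).** Let $D\ge H^2$. A source is *$D$-evaluable* for $\Pi$ if, for each $n\ge1$, the learner has a procedure that uses $n$ episodes and returns estimates $(\widehat J(\pi))_{\pi\in\Pi}$ such that, for each fixed $\pi\in\Pi$,
$$\mathbb P\Big(|\widehat J(\pi)-J_k(\pi)|\le\sqrt{D/n}\,\log(en)\Big)\ge3/4 .$$

This condition concerns one source at a time and does not ask for accuracy uniformly over $\Pi$.

**Theorem 2 (Additive sample complexity).** If every source is $D$-evaluable for $\Pi$, then (A) can be achieved with probability at least $1-\xi$ from
$$\widetilde O\left(\frac{D\log|\Pi|+KH^2}{\varepsilon^2}\right)$$
episodes.

**Corollary 3 (Linear MDPs).** Under (1), every source is $D$-evaluable for every finite class of Markov policies, with $D=O(d^3H^4\log^2(edH))$. Hence, with probability at least $1-\xi$:

1. for any such class, (A) can be achieved from $\widetilde O((d^3H^4\log|\Pi|+KH^2)/\varepsilon^2)$ episodes;
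2. (B) can be achieved from $\widetilde O((d^4H^5+KH^2)/\varepsilon^2)$ episodes.

Neither part assumes coverage. The first part also holds when each source has its own known feature map, because its proof treats the sources separately.

### 3.3 Polynomial Time for the Rectangular Benchmark

The algorithm behind Theorem 2 searches over $\Pi$. For objective (B), the coordinate-wise form of (2) lets us replace the search by a backward recursion.

Let $\rho=1/\lceil2H/\varepsilon\rceil$, and let $\lfloor\cdot\rfloor_\rho$ round down to a multiple of $\rho$. A candidate is a sequence $w=(w_1,\dots,w_H)$ in which the entries of $w_h\in[0,H-h+1]^d$ are multiples of $\rho$. Set $w_{H+1}=0$. The policy $\pi_w$ is greedy for $\phi^\top w_h$ at stage $h$, and the claim is $v_w=V_{w_1}(s_1)$.

A test of size $n$ explores the source for $n$ episodes, using the procedure of Section S1.3. With $\phi_h^j=\phi(s_h^j,a_h^j)$, it forms
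$$\Lambda_h=I+\sum_{j=1}^n\phi_h^j(\phi_h^j)^\top,\qquad \widehat\nu_h(V)=\Lambda_h^{-1}\sum_{j=1}^n\phi_h^j\big(r_h^j+V(s_{h+1}^j)\big),$$
$$U_{h,i}(w')=\max\Big\{0,\ \widehat\nu_{h,i}(V_{w'})+\beta\|e_i\|_{\Lambda_h^{-1}}\Big\},$$
where $\beta=\widetilde O(H\sqrt d)$ is specified in the proof. The test rejects $w$ if $w_{h,i}>U_{h,i}(w_{h+1})$ for some $h$ and $i$. The selection rule computes, for $h=H,\dots,1$,
$$w_{h,i}=\Big\lfloor\min\Big\{H-h+1,\ \min_{\text{tests so far}}U_{h,i}(w_{h+1})\Big\}\Big\rfloor_\rho . \tag{3}$$
By construction no test rejects this candidate. We call the resulting version of Algorithm 1 *Group-Robust Optimistic Value Iteration* (GR-OVI).

The sign of the confidence term matters. With a pessimistic penalty, the smallest dataset would determine the estimate. In (3), a small test only supplies a weak constraint.

**Assumption 1 (Coordinate identifiability).** There is a known $\kappa\ge1$ such that, for all $k$, $h$ and positive definite $M$,
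$$\sup_\pi\mathbb E_k^\pi\sum_{i=1}^d\phi_i(s_h,a_h)\|e_i\|_M\ \le\ \kappa\,\sup_\pi\mathbb E_k^\pi\|\phi(s_h,a_h)\|_M ,$$
where the suprema are over Markov policies.

One-hot features give $\kappa=1$. If for each $k$ and $h$ some Markov policy, possibly unknown, has $\mathbb E_k^\pi[\phi\phi^\top]\succeq\lambda I$, then $\kappa=1/\lambda$ works. Indeed, with $u=\max_i\|e_i\|_M$, the left side is at most $u$, while
$$\mathbb E\|\phi\|_M\ge\mathbb E\|\phi\|_M^2/u\ge\lambda\operatorname{tr}(M)/u\ge\lambda u.$$

**Theorem 4 (Additive cost in polynomial time).** Under (1) and Assumption 1, GR-OVI achieves (B) with probability at least $1-\xi$ from
$$\widetilde O\left(\frac{\kappa^2d^5H^7+KH^2}{\varepsilon^2}\right)$$
episodes. The numbers of arithmetic operations, random draws and maximizations over actions are polynomial in $d,H,K,\kappa,1/\varepsilon$ and $\log(1/\xi)$.

The tests can also read existing records, leaving validation as the only experiment.

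**Corollary 5 (Logged data).** Assume (1). Suppose each source supplies, on request, independent trajectories from a fixed behavior policy. Suppose that for a known $c^\dagger\in(0,1]$ and every $n\ge d^3/c^\dagger$, a batch of $n$ trajectories from source $k$ satisfies, with probability at least $3/4$,
$$\Lambda_h\succeq I+c^\dagger n\,\mathbb E_k^\pi[\phi_i(s_h,a_h)^2]\,e_ie_i^\top\quad\text{for all }h,\ i\text{ and Markov }\pi. \tag{4}$$
Then (B) can be achieved in polynomial time, with probability at least $1-\xi$, from $\widetilde O(d^4H^5/(c^\dagger\varepsilon^2))$ logged trajectories in total and $\widetilde O(H^2/\varepsilon^2)$ validation episodes per source.

Condition (4) has the form of Assumption 1 of Xu et al. (2026), but neither implies the other. Ours concerns all policies under the source's own dynamics, whereas theirs concerns one policy under all mixed dynamics. For the same $c^\dagger$, our logged sample size for the whole network is within a factor $\widetilde O(H)$ of their bound for one source.

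## 4 Lower Bounds

The next theorem shows that Theorem 2 is optimal up to logarithms. It also identifies three requirements that each rule out an additive bound.

**Theorem 6 (Statistical limits).** There is an absolute constant $c>0$ such that the following holds for $H\ge3$ and $\varepsilon\le1/100$. Consider a learner that uses at most $N$ episodes and succeeds with probability at least $3/4$ on every instance of the stated class.

1. Let $S\ge1$ and $A\ge8$ be integers. Achieving (A) for $D$-evaluable sources with $D=4AH^2$ and $|\Pi|\le A^S$ requires
$$N\ge\frac c{\varepsilon^2}\Big(\frac{D\log(A^S)}{\log A}+KH^2\Big).$$
2. Achieving (B) under (1), with one-hot features of dimension $d\ge11$, requires $N\ge cKH^2/\varepsilon^2$.
3. In the setting of part 2, $N\ge cKdH^2/\varepsilon^2$ under any one of the following further requirements:
   - (a) the output satisfies $\mathrm{SubOpt}(\widehat\pi;s_1)\le\varepsilon$;
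   - (b) the output is deterministic;
   - (c) the number of episodes from each source is fixed in advance.

Part 3(a) shows that rectangularity has a statistical price. For large $K$ and $d$, protecting against all mixed models takes far more data than earning the same value in all actual sources.

Corollary 3 does not need Assumption 1, but efficient algorithms need some such condition. We show this under the assumption used by Daniely and Vardi (2021).

**Assumption 2 (Local pseudorandom generators).** For every $c>1$ there are an integer $\ell$ and a predicate $P:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw a uniform $z\in\{0,1\}^n$ and $n^c$ independent uniform $\ell$-tuples $S_j$ of distinct elements of $[n]$. No randomized polynomial-time algorithm distinguishes $(S_j,P(z_{S_j}))_j$ from the same tuples with independent uniform bits, with advantage more than $1/3$ for all large $n$.

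**Theorem 7 (Computational limit).** Under Assumption 2, there is no constant $C$ and polynomial-time learner that achieves (B) with probability at least $3/4$ from
$$(d^C+K)\big(\log(dK)/\varepsilon\big)^C$$
episodes on all instances of (1). This holds already for $H=2$, $K+1$ states and at most $d$ actions. Here polynomial time includes sampling an action from the returned policy.

## 5 Discussion

Dissimilar sources can share the cost of learning a group-robust policy. With adaptive allocation and a randomized output, each source adds only the cost of estimating one mean, up to logarithms. Rectangularity makes the computation efficient, and using it only as a benchmark avoids its statistical price.

The results are theoretical and have three limitations. They require adaptive access to the sources, which Theorem 6 shows to be necessary, and our method also runs validation episodes in each source. The guarantees cover the $K$ given sources and not their feature-wise mixtures. Finally, Theorem 2 is sharp for evaluable sources, but we do not claim that the powers of $d$, $H$ and $\kappa$ in the first terms of Corollary 3 and Theorem 4 are optimal.

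# Supplementary Material

## S1 Proofs

### S1.1 Proof of Theorem 1

The choice of $T$ gives $\eta H\le1$ and
$$\frac{\log(2K)}\varepsilon\le\eta T\le\frac{\sqrt2\log(2K)}\varepsilon .$$
Hence $\varepsilon_0<1\le G$ and $mT\le1024\,G^2\ell_2\ell_3\log^2(2K)/\varepsilon^2$, which proves the episode count. Also $2^L\le2G^2/\varepsilon_0^2=128(\eta T)^2G^2$, so
$$mT\ge4\ell_2\,2^L. \tag{S1}$$
We analyze the algorithm without the abort rule, and show in Step 4 that the rule is not triggered.

**Step 1: removing the validation noise.** Let $x_t(k)=v_{f_t}-J_k(\pi_{f_t})\in[-H,H]$, and define noiseless weights and their running sums by
$$p_t(k)=\frac1K\exp\Big(\eta\sum_{s<t}x_s(k)\Big),\qquad R_t(k)=\sum_{s\le t}p_s(k).$$
For each $k$, the variables $J_k(\pi_{f_t})-Y_{t,k}$ are martingale differences with conditional range $H$. By the maximal Azuma–Hoeffding inequality, all their partial sums are at most $H\sqrt{T\ell_1/2}$ in absolute value, except with probability $2e^{-\ell_1}=\xi/(4K)$. Since $\eta H\sqrt{T\ell_1/2}<\log2$, with probability at least $1-\xi/4$,
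$$\tfrac12p_t(k)\le q_t(k)\le2p_t(k)\quad\text{for all }t,k. \tag{S2}$$

**Step 2: survivors have small squared shortfall.** Let $g_k(f)=v_f-J_k(\pi_f)$ if this number is at least $\varepsilon_0$, and let $g_k(f)=0$ otherwise.

If $g=g_k(f)>0$, then $j=\lceil\log_2(G^2/g^2)\rceil$ lies in $\{0,\dots,L\}$ and $2^{-j}\ge g^2/(2G^2)$. Each test of size $2^j$ on source $k$ rejects $f$ with probability at least $1/2$. By Poisson thinning and independence across sources, the conditional probability, given the earlier rounds, that no test in round $t$ rejects $f$ is at most
$$\exp\Big(-\frac m{4G^2}\sum_kq_t(k)g_k(f)^2\Big).$$
Therefore
$$\mathbf 1\{f\text{ is not rejected in rounds }1,\dots,t\}\ \exp\Big(\frac m{4G^2}\sum_{s\le t}\sum_kq_s(k)g_k(f)^2\Big)$$
is a nonnegative supermartingale starting at one. By the maximal inequality for such processes and a union bound over $\mathcal F$, with probability at least $1-\xi/4$ none of them ever exceeds $e^{\ell_2}$. The candidate $f_t$ has survived rounds $1,\dots,t$. Together with (S2), this gives
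$$\sum_kR_t(k)\,g_k(f_t)^2\le\frac{8G^2\ell_2}m\quad\text{for all }t\le T. \tag{S3}$$

**Step 3: bounding the peak weights.** Assume (S2) and (S3), and put
$$W=\sum_k\max_{t\le T+1}p_t(k)\in[1,\infty).$$
Since $e^u-1\le2\max\{u,0\}$ for $u\le1$,
$$p_{t+1}(k)-p_t(k)\le2\eta\,p_t(k)\big(\varepsilon_0+g_k(f_t)\big).$$
The right side is nonnegative. Summing over $t$ and $k$ therefore bounds the peaks:
$$W\le1+2\eta\varepsilon_0TW+2\eta\sum_{t\le T}\sum_kp_t(k)g_k(f_t). \tag{S4}$$
The middle term equals $W/4$. For the last term, note that $p_t/R_t\le\log(R_t/R_{t-1})$ for $t\ge2$. Since $R_1(k)=1/K$ and $R_T(k)\le TW$,
$$\sum_{t\le T}\frac{p_t(k)}{R_t(k)}\le1+\log(KTW)=\ell_3+\log W\le\ell_3W .$$
Multiplying by $\max_tp_t(k)$ and summing over $k$ gives $\sum_{t,k}p_t(k)^2/R_t(k)\le\ell_3W^2$. By Cauchy–Schwarz and (S3),
$$\sum_{t,k}p_t(k)g_k(f_t)\le\Big(\sum_{t,k}\frac{p_t(k)^2}{R_t(k)}\Big)^{1/2}\Big(\sum_{t,k}R_t(k)g_k(f_t)^2\Big)^{1/2}\le W\sqrt{\frac{8TG^2\ell_2\ell_3}m}=\frac W{8\eta}.$$
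Thus (S4) gives $W\le1+W/2$, so $W\le2$. In particular $p_{T+1}(k)\le2$ for every $k$, which means
$$\frac1T\sum_tv_{f_t}-J_k(\widehat\pi)=\frac1T\sum_tx_t(k)\le\frac{\log(2K)}{\eta T}\le\varepsilon .$$

**Step 4: the budget.** Let $X_t$ be the total size of the tests in round $t$ if $\sum_kq_t(k)\le4$, and let $X_t=0$ otherwise. The Poisson moment generating function and the bound $e^u-1\le(e-1)u$ on $[0,1]$ give
$$\mathbb E\big[e^{X_t/2^L}\mid\text{earlier rounds}\big]\le\exp\big(7m(L+1)2^{-L}\big).$$
By Markov's inequality and (S1),
$$\mathbb P\Big(\sum_tX_t>N_0\Big)\le\exp\big(-m(L+1)T2^{-L}\big)\le e^{-\ell_2}\le\xi/4.$$
Under (S2) and (S3), $\sum_kq_t(k)\le2W\le4$ in every round, so $\sum_tX_t$ counts all tests. The three failure probabilities sum to $3\xi/4$. ∎

**Convention for the applications.** Below, Algorithm 1 is run with accuracy $\varepsilon/2$, and $G$ is bounded by a polynomial in the problem parameters and a number $\zeta\ge1$. We take $\zeta$ to be a sufficiently large constant times the logarithm of the product of $2/(\varepsilon\xi)$ and those parameters. Since $N_0$ grows only polynomially in the same quantities, this ensures
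$$2^L\le N_0\le\xi e^\zeta/4. \tag{S5}$$
At most $N_0$ tests are run. So if each test has a failure event of conditional probability at most $e^{-\zeta}$, then with probability at least $1-\xi/4$ none occurs.

### S1.2 Proof of Theorem 2

Let $\mathcal F$ consist of the pairs $(\pi,v)$ with $\pi\in\Pi$ and $v\in[0,H]$ a multiple of $\varepsilon/2$. Choose an odd integer $r\in[8\zeta,10\zeta]$, and put $\omega_n=\sqrt{20\zeta^3D/n}$.

A test of size $n<r$ rejects nothing. A test of size $n\ge r$ runs the evaluation procedure $r$ times independently, with $\lfloor n/r\rfloor\ge n/(20\zeta)$ episodes each. Let $\widetilde J(\pi)$ be the median of the $r$ estimates. The test rejects $(\pi,v)$ if $v>\max\{0,\widetilde J(\pi)+\omega_n\}$.

By (S5), $\log(en)\le\zeta$ for every size used. Hoeffding's inequality then gives, for each fixed $\pi$,
$$\mathbb P\big(|\widetilde J(\pi)-J_k(\pi)|>\omega_n\big)\le e^{-r/8}\le e^{-\zeta}.$$
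Thus the tests have resolution $G=3\sqrt{20\zeta^3D}$. For $n<r$ the requirement is vacuous, because $G/\sqrt n>H$.

Select the surviving candidate with the largest claim. Let $\pi^\circ$ attain $\mathrm{OPT}(\Pi)$, and let $v^\circ$ be $\mathrm{OPT}(\Pi)$ rounded down to a multiple of $\varepsilon/2$. Since $v^\circ\le J_k(\pi^\circ)$ for all $k$, each test rejects $(\pi^\circ,v^\circ)$ with probability at most $e^{-\zeta}$. With probability at least $1-\xi/4$ it is never rejected, and then $v_{f_t}\ge\mathrm{OPT}(\Pi)-\varepsilon/2$ for all $t$. Theorem 1 completes the proof. ∎

### S1.3 Exploring a Single Linear Source

The two lemmas in this section use standard arguments. Fix a source and omit its index. Suppose $n$ episodes are collected, each under a policy that may depend on the earlier ones. Let $\Lambda_h^\tau=I+\sum_{j<\tau}\phi_h^j(\phi_h^j)^\top$, and let $\widehat\nu_h^\tau$ be the ridge estimate from the first $\tau-1$ episodes.

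**Lemma S1 (Ridge concentration).** Fix $h$. Let $\mathcal V$ be a fixed class of measurable functions with values in $[0,H]$, containing a sup-norm $1/n$-cover of size $\mathcal N$. With probability at least $1-\delta$, for all $\tau\le n+1$ and $V\in\mathcal V$,
$$\|\widehat\nu_h^\tau(V)-\nu_h(V)\|_{\Lambda_h^\tau}\le6H\sqrt{d\log(en)+\log(\mathcal N/\delta)} .$$
The same holds if rewards are replaced by zero in both $\widehat\nu_h^\tau$ and $\nu_h$.

*Proof.* Let $\epsilon_j(V)$ be the $j$th regression target minus its conditional mean $(\phi_h^j)^\top\nu_h(V)$. Then
$$\widehat\nu_h^\tau(V)-\nu_h(V)=(\Lambda_h^\tau)^{-1}\Big(\sum_{j<\tau}\phi_h^j\epsilon_j(V)-\nu_h(V)\Big),\qquad\|\nu_h(V)\|_2\le2H\sqrt d .$$
The targets lie in $[0,2H]$, so for fixed $V$ the noise is conditionally $H$-sub-Gaussian. For such noise and predictable features, Theorem 1 of Abbasi-Yadkori et al. (2011) states that with probability at least $1-\delta'$, for all $\tau$,
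$$\Big\|\sum_{j<\tau}\phi_h^j\epsilon_j(V)\Big\|_{(\Lambda_h^\tau)^{-1}}^2\le H^2\big(\log\det\Lambda_h^\tau+2\log(1/\delta')\big).$$
Apply this to the cover with $\delta'=\delta/\mathcal N$, and use $\log\det\Lambda_h^\tau\le d\log(en)$. Passing from a cover element to $V$ changes each $\epsilon_j$ by at most $2/n$, and hence changes the norm by at most $2$. Adding the three contributions proves the claim. ∎

**The exploration procedure.** Put $\zeta_n=\log(edHn)$ and $\beta_0=c_0dH\sqrt{\zeta_n}$, where $c_0\ge1$ is a large absolute constant. Let $b_h^\tau=\|\phi\|_{(\Lambda_h^\tau)^{-1}}\in[0,1]$. Before episode $\tau$, set $V_{H+1}^\tau=0$ and compute backward
$$Q_h^\tau=\operatorname{clip}_{[0,H]}\big(\phi^\top u_h^\tau+2\beta_0b_h^\tau\big),\qquad V_h^\tau(s)=\max_aQ_h^\tau(s,a),$$
where $u_h^\tau$ is the zero-reward ridge estimate for $V_{h+1}^\tau$. Run the greedy policy $\pi^\tau$.

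For the analysis, put $b_h=b_h^{n+1}$ and define
$$Z_{H+1}=0,\qquad Z_h(s)=\max_a\min\big\{H,\ \beta_0b_h(s,a)+P_hZ_{h+1}(s,a)\big\}.$$

**Lemma S2 (Exploration).** There is an absolute constant $c_1\ge1$ such that, with probability at least $7/8$,
$$\sum_{h=1}^H\sup_\pi\mathbb E^\pi b_h(s_h,a_h)\ \le\ Z_1(s_1)\ \le\ c_1d^{3/2}H^2\zeta_n/\sqrt n .$$
The expectations are over a fresh episode, with the data held fixed.

*Proof.* Since $\beta_0\ge H$ and $b_h\le1$, we have $Z_h(s)\ge Hb_h(s,a)$ for all $a$. Also $Z_{h'}(s)\ge P_{h'}Z_{h'+1}(s,a)$ for all $h'$ and $a$. Hence $Z_1(s_1)\ge H\,\mathbb E^\pi b_h$ for every $h$ and $\pi$, which gives the first inequality.

Each $V_h^\tau$ has the form $\max_a\operatorname{clip}_{[0,H]}(\phi^\top u+\sqrt{\phi^\top M\phi})$ with $\|u\|_2\le nH$ and $0\preceq M\preceq4\beta_0^2I$. Two such functions differ by at most $\|u-u'\|_2+\|M-M'\|_F^{1/2}$. This class therefore has a $1/n$-cover with
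$$\log\mathcal N\le d\log(1+4Hn^2)+d^2\log(1+32\sqrt d\,\beta_0^2n^2)=O\big(d^2(\zeta_n+\log c_0)\big).$$
For $c_0$ large enough, the radius in Lemma S1 with $\delta=1/(16H)$ is at most $\beta_0$. Thus, with probability at least $15/16$, for all $h$ and $\tau$,
$$\min\{H,\ \beta_0b_h^\tau+P_hV_{h+1}^\tau\}\ \le\ Q_h^\tau\ \le\ 3\beta_0b_h^\tau+P_hV_{h+1}^\tau .$$
Since $b_h\le b_h^\tau$, backward induction yields
$$Z_1(s_1)\le V_1^\tau(s_1)\le3\beta_0\,\mathbb E^{\pi^\tau}\sum_hb_h^\tau .$$
By Azuma–Hoeffding, with probability at least $1-e^{-4}\ge15/16$,
$$\sum_{\tau\le n}\mathbb E^{\pi^\tau}\sum_hb_h^\tau\le\sum_h\sum_{\tau\le n}b_h^\tau(s_h^\tau,a_h^\tau)+H\sqrt{2n}.$$
Finally, $y\le2\log(1+y)$ on $[0,1]$, so the matrix determinant lemma gives
$$\sum_{\tau\le n}b_h^\tau(s_h^\tau,a_h^\tau)^2\le2\log\det\Lambda_h^{n+1}\le2d\zeta_n.$$
By Cauchy–Schwarz, $nZ_1(s_1)\le3\beta_0H(\sqrt{2dn\zeta_n}+\sqrt{2n})$. ∎

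### S1.4 Proof of Corollary 3

Explore the source for $n$ episodes. For a Markov policy $\pi$, set $\widehat V_{H+1}=0$ and proceed backward. Let $\widehat w_h$ be the projection of $\widehat\nu_h(\widehat V_{h+1})$ onto $[0,H-h+1]^d$ in the norm $\|\cdot\|_{\Lambda_h}$, and let
$$\widehat V_h(s)=\int\phi(s,a)^\top\widehat w_h\,\pi_h(da\mid s).$$
Return $\widehat J(\pi)=\widehat V_1(s_1)$.

Fix $\pi$. The functions that can occur as $\widehat V_{h+1}$ lie in a class with a $1/n$-cover of size $(1+Hn)^d$. The vector $\nu_h(\widehat V_{h+1})$ lies in $[0,H-h+1]^d$, so projection does not increase the distance to it. By Lemma S1, with probability at least $7/8$,
$$\|\widehat w_h-\nu_h(\widehat V_{h+1})\|_{\Lambda_h}\le\beta_0\quad\text{for all }h.$$
Let $Q_h^\pi$ and $V_h^\pi$ be the value functions of $\pi$ in this source. On this event,
$$|\phi^\top\widehat w_h-Q_h^\pi|\le\min\big\{H,\ \beta_0b_h+P_h|\widehat V_{h+1}-V_{h+1}^\pi|\big\}.$$
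By induction, $|\widehat V_h-V_h^\pi|\le Z_h$. Lemma S2 and the inequality $\zeta_n\le\log(edH)\log(en)$ now give evaluability with $D=c_1^2d^3H^4\log^2(edH)$. Part 1 follows from Theorem 2.

For part 2, let $\Pi$ consist of the policies $\pi_w$ of Section 3.3, so that $\log|\Pi|\le dH\log(1+H/\rho)$. Under $\pi_w$ we have $V_{w_h}(s_h)=\phi(s_h,a_h)^\top w_h$. Telescoping gives, for every candidate $w$,
$$v_w-J_k(\pi_w)=\sum_{h=1}^H\mathbb E_k^{\pi_w}\Big[\phi(s_h,a_h)^\top\big(w_h-\nu_h^k(V_{w_{h+1}})\big)\Big]. \tag{S6}$$
Take $w_{h,i}=\lfloor\min_k\nu_{h,i}^k(V_{w_{h+1}})\rfloor_\rho$. By (S6), $J_k(\pi_w)\ge v_w$ for all $k$.

The maps $w'\mapsto\nu_h^k(V_{w'})$ are monotone and commute with adding the same constant to all coordinates. Induction in (2) therefore gives $w_{h,i}\ge w_{h,i}^\star-(H-h+1)\rho$. Thus $\mathrm{OPT}(\Pi)\ge v^\star-\varepsilon/2$, and part 1 with accuracy $\varepsilon/2$ proves part 2. ∎

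### S1.5 Proofs of Theorem 4 and Corollary 5

Let $\beta=c_2H\sqrt{d\zeta}$. Call a test on source $k$ *valid* if
$$\|\widehat\nu_h(V_{w'})-\nu_h^k(V_{w'})\|_{\Lambda_h}\le\beta$$
for all $h$ and all grid vectors $w'\in[0,H]^d$. There are $(1+H/\rho)^d$ such vectors. By Lemma S1 and (S5), for a large absolute constant $c_2\ge1$, each test is valid with probability at least $1-e^{-\zeta}\ge3/4$. A valid test satisfies
$$\nu_{h,i}^k(V_{w'})\ \le\ U_{h,i}(w')\ \le\ \nu_{h,i}^k(V_{w'})+2\beta\|e_i\|_{\Lambda_h^{-1}}. \tag{S7}$$

**Resolution.** If a valid test does not reject $w$, then (S6), (S7) and $\phi\ge0$ give
$$v_w-J_k(\pi_w)\le2\beta\sum_{h=1}^H\mathbb E_k^{\pi_w}\sum_{i=1}^d\phi_i(s_h,a_h)\|e_i\|_{\Lambda_h^{-1}}. \tag{S8}$$
Apply Assumption 1 with $M=\Lambda_h^{-1}$, and then Lemma S2. With probability at least $7/8$, the right side of (S8) is at most $2\beta\kappa c_1d^{3/2}H^2\zeta_n/\sqrt n$. Since $\zeta_n\le2\zeta$, the tests have resolution
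$$G=5\beta\kappa c_1d^{3/2}H^2\zeta=\widetilde O(\kappa d^2H^3).$$

**Optimism.** With probability at least $1-\xi/4$ all tests are valid. We claim that every selected candidate then satisfies $w_{h,i}\ge w_{h,i}^\star-(H-h+1)\rho$. This is trivial at stage $H+1$. If it holds at stage $h+1$, then by (S7) each test on each source $k$ has
$$U_{h,i}(w_{h+1})\ge\nu_{h,i}^k(V_{w_{h+1}})\ge w_{h,i}^\star-(H-h)\rho .$$
The cap $H-h+1$ in (3) is at least $w_{h,i}^\star$, and rounding loses at most $\rho$. This proves the claim, so $v_{f_t}\ge v^\star-\varepsilon/2$ in every round.

Theorem 1 now gives (B). Since $\log|\mathcal F|=\widetilde O(dH)$, the tests use $\widetilde O(\kappa^2d^5H^7/\varepsilon^2)$ episodes. Rejected sets are never enumerated. Each selection solves $H$ ridge regressions per stored test, and each exploration episode solves $H$ more. All of these involve polynomially many data points. This proves Theorem 4.

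For Corollary 5, let a test of size $n$ read $n$ new logged trajectories. Validity, optimism and (S8) are unchanged. On the event (4), writing $\sigma^2=\mathbb E_k^\pi[\phi_i^2]$,
$$\mathbb E_k^\pi[\phi_i]\,\|e_i\|_{\Lambda_h^{-1}}\le\frac{\sigma}{\sqrt{1+c^\dagger n\sigma^2}}\le\frac1{\sqrt{c^\dagger n}} .$$
The tests therefore have resolution $G=3\beta dH/\sqrt{c^\dagger}$. For $n<d^3/c^\dagger$ the requirement is vacuous, since $G/\sqrt n>H$. Finally, $G^2\log|\mathcal F|=\widetilde O(d^4H^5/c^\dagger)$. ∎

### S1.6 Proof of Theorem 6

All parts use one family of instances, with parameters $S\ge1$, $A\ge8$ and $\gamma\in(0,1/4]$. From $s_1$, every action leads to a uniform context $x\in[S]$. In source $k$, action $a\in[A]$ at $x$ leads to a good absorbing state with probability
$$\tfrac12-\gamma\,\mathbf 1\{a\ne a^\star(x),\ k=k(x,a)\},$$
and otherwise to a bad absorbing state. The actions $a^\star(x)\in[A]$ and indices $k(x,a)\in[K]$ are unknown. The good state pays one per stage, and all other rewards are zero.

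This is an instance of (1) with $SA+3$ one-hot features. If $\Pi$ is the set of all maps $[S]\to[A]$, then $v^\star=\mathrm{OPT}(\Pi)=(H-2)/2$.

**Lemma S3.** Suppose a learner uses at most $N$ episodes. Suppose that on every instance of this family, its output plays $a^\star(x)$ with probability at least $1/2$, averaged over the data, the context and the policy's randomness. Then $N\ge SAK/(512\gamma^2)$.

*Proof.* Draw all unknown parameters independently and uniformly. Fix $x$, and let $\widehat a$ be an action drawn from the output at $x$. Let $\mathbb P_a$ be the joint law of the indices and the experiment given $a^\star(x)=a$. Let $\mathbb P_0$ be the corresponding law when no action at $x$ is exempt from the decrease by $\gamma$.

Set $n_0=\lfloor K/(128\gamma^2)\rfloor$. Let $F_a$ be the event that $\widehat a=a$ or that the learner tries $(x,a)$ more than $n_0$ times. This event is determined by the experiment stopped just before the outcome of try $n_0+1$.

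Given the other parameters, the two models differ only at $(x,a)$ in source $k(x,a)$. Under $\mathbb P_a$ the experiment is independent of that index, so the stopped experiment observes this entry at most $n_0/K$ times in expectation. Each observation contributes Kullback–Leibler divergence $-\frac12\log(1-4\gamma^2)\le4\gamma^2$. By the chain rule, the divergence of the stopped law under $\mathbb P_a$ from that under $\mathbb P_0$ is at most $1/32$. Pinsker's inequality gives $\mathbb P_a(F_a)\le\mathbb P_0(F_a)+1/8$.

The expected number of visits to $x$ is at most $N/S$, so $\sum_a\mathbb P_0(F_a)\le1+N/(S(n_0+1))$. Averaging over $a$ and $x$,
$$\frac12\le\frac18+\frac1A+\frac{128\gamma^2N}{SAK}.$$
Since $A\ge8$, the claim follows. ∎

Write $\Delta=(H-2)\gamma$. We take $\Delta\le21\varepsilon$ below, so that $\gamma\le1/4$. In each case we show that a successful output plays a wrong action with probability at most $1/3$. Lemma S3 then applies, because $\frac34\cdot\frac23=\frac12$.

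*Part 2.* Take $S=1$, $A=8$ and $\Delta=21\varepsilon$, padding with unused coordinates. If a wrong action $a$ has probability $\sigma_a$, then source $k(1,a)$ loses at least $\sigma_a\Delta$. Success forces $\sigma_a\le1/21$ for each of the seven wrong actions. Hence $N=\Omega(KH^2/\varepsilon^2)$.

*Part 1.* Under uniformly random actions, the importance-weighted return of any $\pi\in\Pi$ is unbiased and has second moment at most $AH^2$. By Chebyshev's inequality the sources are $4AH^2$-evaluable. The instances used for part 2 thus give the term $KH^2/\varepsilon^2$.

Next take $K$ identical copies of a one-source instance, with $\Delta=3\varepsilon$. The loss is $\Delta$ times the probability of a wrong action. Lemma S3 with one source gives $N=\Omega(SAH^2/\varepsilon^2)$, which is the other term.

*Part 3.* Take $S=1$, $A=d-3$ and $\Delta=3\varepsilon$.

- (a) The rectangular adversary may use source $k(1,a)$ for the coordinate of each action $a$. The robust suboptimality is therefore at least $\Delta$ times the probability of a wrong action.
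- (b) A deterministic wrong action loses $\Delta>\varepsilon$ in some source.
- (c) Fix a source $k$ and restrict to instances with $k(1,a)=k$ for all $a$. The other sources are known and can be simulated. Lemma S3 with one source shows that the fixed allocation to $k$ is $\Omega(dH^2/\varepsilon^2)$. This holds for every $k$.

In each case $N=\Omega(KdH^2/\varepsilon^2)$. ∎

### S1.7 Proof of Theorem 7

Suppose such a learner exists, and take $C$ to be a positive integer. Let $\ell$ and $P$ be given by Assumption 2 with $c=C+1$. For large $n$, put
$$K=n^C,\qquad r=\lfloor(\log_2n)/\ell\rfloor,\qquad\varepsilon=1/(8\ell r).$$
Given the labeled tuples, assign $r$ of them to each source, using each at most once. Denote those of source $k$ by $S_{k,1},\dots,S_{k,r}$, and their labels by $y_k\in\{0,1\}^r$.

**The environments.** An action is $a=(a_1,\dots,a_r)\in(\{0,1\}^\ell)^r$, so there are at most $n$ actions. Say that $a$ *matches* source $k$ if $(P(a_j))_{j\le r}=y_k$. Source $k$ moves from $s_1$ to its own state $x_k$ with reward zero. It then pays $R_k(a)=1/2$ if $a$ matches, and $R_k(a)=1/2-1/(2\ell r)$ otherwise.

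There is one feature coordinate for each action and one for each pair in $[n]\times\{0,1\}$, so $d\le3n$. Set $\phi(s_1,a)=e_a$ and
$$\phi(x_k,a)=\frac12e_a+\frac1{2\ell r}\sum_{j=1}^r\sum_{u=1}^\ell e_{(S_{k,j}(u),\,a_j(u))}.$$

The distinguisher simulates the learner on these environments and rejects if the learner exceeds its time or episode bound. The episode bound is $Q=K(\log n)^{O(1)}$. It then draws a uniform $k$, runs the output policy once in source $k$, and accepts if the action matches.

**Pseudorandom labels.** Let $\alpha_k(a)$ be the fraction of pairs $(j,u)$ with $a_j(u)=z_{S_{k,j}(u)}$. Define stage-two coefficients
$$\theta_{(i,b)}^k=\mathbf 1\{z_i=b\},\qquad\theta_a^k=2R_k(a)-\alpha_k(a).$$
These lie in $[0,1]$, because a nonmatching action has $\alpha_k(a)\le1-1/(\ell r)$. They satisfy $\phi(x_k,a)^\top\theta^k=R_k(a)$. Taking every stage-one measure of source $k$ to be the point mass at $x_k$, we obtain an instance of (1) that generates the simulated episodes.

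At each $x_k$, the action with $\alpha_k(a)=1$ has robust value at least $1/2$, since the coefficients $\theta^k_{(i,b)}$ are common to all sources. Hence $v^\star\ge1/2$. By (B), a successful output matches every source with probability at least $3/4$. The distinguisher accepts with probability at least $9/16$.

**Uniform labels.** Fix $k$ and all randomness except $y_k$. Until the first match in source $k$, the simulation does not depend on $y_k$. Hence, for any $n_0$, the probability that source $k$ receives at most $n_0$ episodes and the final action matches is at most $(n_0+1)2^{-r}$. At most $Q/n_0$ sources receive more than $n_0$ episodes. The acceptance probability is therefore at most
$$\frac{Q}{Kn_0}+\frac{n_0+1}{2^r}.$$
With $n_0=\lceil2^{r/2}\rceil$ this tends to zero, because $2^r\ge n^{1/\ell}/2$.

The distinguisher runs in polynomial time and has advantage $9/16-o(1)>1/3$, contradicting Assumption 2. ∎
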